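# Linear Pricing Reaches the Efficiency-Risk Pareto Front in a Dynamic Oligopoly Market

Claude

*Autonomous unpublished manuscript*

### with a sharp determinacy limit for posted prices

## Abstract

We study the linear time-invariant load scheduling market of Huang, Roozbehani and Dahleh. One agent of each deadline length $1,\dots,L$ arrives in every period, backlogs are public, agents may buy or sell, and risk is measured by the variance of the aggregate backlog. Those authors posed the choice of a static linear pricing rule as a nonconvex program, and asked whether any market architecture induces Pareto optimal schedules.

We show that, for every $L\ge2$, each point of the efficiency-risk Pareto front is attained by a linear Markov perfect equilibrium of some static linear rule. This gives the value of the program in closed form. For $L\ge4$ the equilibrium can be made determinate: no nonzero bounded additive shift of its strategies is again an equilibrium. For $L=2$ this is impossible on an explicit part of the front.

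We then prove a sharp lower bound for posted prices, which are linear in the current backlogs alone. Let $L\ge3$ and let loads have unit variance. If a posted rule has a stable linear equilibrium with unique best responses and demand variance below
$$\frac{L}{2+L(L-1)2^{L-2}},$$
then it also has stationary equilibria with arbitrarily large demand and backlog variances. Determinate equilibria of posted rules come arbitrarily close to this value.

## Chapter 1. Introduction

Consumers with flexible loads smooth aggregate demand by holding work back, and the work held back is a source of risk. When the consumers are few and strategic, a system operator cannot choose the balance between these effects directly. It can only choose how the price is computed.

Huang, Roozbehani and Dahleh [1, 2] modeled this situation as a dynamic oligopoly with deadlines. For a linear time-invariant version of the model, [1] formulates two problems. In the first, the operator optimizes a linear pricing rule subject to a nonlinear equilibrium constraint (Proposition 4 there). In the second, a planner optimizes the schedule itself, which gives a Pareto front that bounds every market (Proposition 5 there). Chapter 5 of [1] asks whether non-cooperative equilibria lie on this front and whether some architecture induces it. Chapter 6 leaves the design of the rule open. To our knowledge, the gap between the two problems has not been determined for general $L$.

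Correcting a dynamic oligopoly with a state-dependent unit price is an established idea. Benchekroun and Long [3] did so for polluting firms facing a common pollution stock, and Akao [4] showed that such taxes can fail to single out the optimum. Tsitsiklis and Xu [5] designed electricity prices that are efficient in the limit of many consumers. In our setting, one price must steer $L(L-1)/2$ price-anticipating agents with different horizons and backlogs. Our notion of determinacy, and its analysis by counting roots, follow Blanchard and Kahn [6]. That a stabilization policy can admit self-fulfilling fluctuations is familiar from monetary economics [7].

In this work we show that the gap is zero. We also identify a second tradeoff, which the Pareto front does not display. If the price is posted before the agents act, strong smoothing requires them to respond heavily to expected future prices. Past an exact threshold, these expectations become self-fulfilling, and the rule no longer bounds the risk.

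Chapter 2 presents the model, and Chapter 3 treats $L=2$. Chapter 4 solves the operator's problem. Chapter 5 gives the lower bound and its sharpness, and Chapter 6 concludes. Proofs are in the Appendix.

## Chapter 2. System Model

We use the model of [1, Chapter 4], with hard deadlines.

### 2.1 Agents and State Evolution

In each period $t$, one agent of each type $l\in\{1,\dots,L\}$ arrives with load $d_l(t)$ and stays for $l$ periods. The loads are independent and identically distributed over time, independent across types, and have mean zero and variance one.

An agent of type $l$ with $\tau$ periods left is in *position* $i=(l,\tau)$. His position $m$ periods later is $i_m=(l,\tau-m)$. He has backlog $x_i$, demands $u_i\in\mathbb R$, and carries over $y_i=x_i-u_i$. The deadline forces $y_{(l,1)}=0$. Positions with $\tau\ge2$ are *flexible*, and their number is
$$N=L(L-1)/2 .$$
We write $b=(2,2)$, and $e_i$ for the unit vectors. The state evolves by $x_{i_1}(t+1)=y_i(t)$ and $x_{(l,l)}(t)=d_l(t)$, or in matrix form,
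$$x(t+1)=R_1\big(x(t)-u(t)\big)+R_2\,d(t+1).$$
The history of the state is public.

### 2.2 Resource Pricing

A *linear rule* charges all agents the unit price
$$p(t)=q_1'x(t)+q_2'u(t).$$
We write $\gamma_i=(q_2)_i$. The rule is *posted* if $q_2=0$. Marginal cost pricing is $q_1=0$, $q_2=\mathbf 1$.

### 2.3 Non-cooperative Market Architecture

Each agent minimizes his expected total payment. Consider strategies $u=Fx$, with rows $F_{(l,1)}=e_{(l,1)}'$. Put $A=R_1(I-F)$ and $c'=q_1'+q_2'F$. For flexible $i=(l,\tau)$ and $1\le m<\tau$, put
$$a_{i,m}=F_{i_m}A^{m-1}e_{i_1},\qquad \pi_{i,m}=c'A^{m-1}e_{i_1},\qquad w_i=c_{i_1}.$$

Suppose agent $i$ demands $\delta$ more at time $t$ and then returns to $F$. The current price changes by $\gamma_i\delta$, and $x(t+m)$ changes by $-\delta A^{m-1}e_{i_1}$. His expected payment therefore changes by $\Delta_i(t)\delta+s_i\delta^2$, where
$$\Delta_i(t)=p(t)+\gamma_iu_i(t)-\mathbb E_t\sum_{m=1}^{\tau-1}\big[a_{i,m}\,p(t+m)+\pi_{i,m}\,u_{i_m}(t+m)\big],\qquad s_i=\gamma_i+\sum_{m=1}^{\tau-1}a_{i,m}\pi_{i,m}.\tag{1}$$

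**Definition 1 (Equilibrium).** The matrix $F$ is an *equilibrium* of the rule if $A$ has spectral radius below one and, for every flexible $i$, we have $s_i>0$ and $\Delta_i=0$ in every state.

By backward induction, this is a Markov perfect equilibrium with unique best responses. The conditions $\Delta_i=0$ are the fixed point equations of [1], and the numbers $2s_i$ are their denominators.

Now let $F$ be an equilibrium, and consider $u(t)=Fx(t)+f(t)$. The *shift* $f(t)$ is supported on flexible positions, is known at time $t$, and is unaffected by the agents' actions. Formula (1) still applies, and its part linear in $x(t)$ vanishes. So the shifted strategies are subgame perfect exactly when
$$\Delta(t)=\sum_{m=0}^{L-1}B_m\,\mathbb E_tf(t+m)=0\quad\text{for all }t,\tag{2}$$
where the $N\times N$ matrices $B_m$ depend only on $F$ and the rule.

**Definition 2 (Determinate and fragile equilibria).** An equilibrium is *determinate* if zero is the only bounded deterministic solution $(f(t))_{t\ge0}$ of (2). It is *fragile* if (2) has solutions that are stationary moving averages of current and past type 1 loads and that make the variances of aggregate demand and aggregate backlog both arbitrarily large.

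Let $B(z)=\sum_mB_mz^m$. If $\det B$ has no zero in the closed unit disc, then $B^{-1}$ has an absolutely summable Taylor series, so $F$ is determinate. Determinacy does not exclude equilibria with a different matrix $F$.

### 2.4 Welfare Metrics

Let $U=\mathbf 1'u$ and $X=\mathbf 1'x$. As in [1], inefficiency and risk are measured by the stationary moments $V_U=\mathbb E[U^2]$ and $V_X=\mathbb E[X^2]$.

The aggregates obey $X(t+1)=X(t)-U(t)+\mathbf 1'd(t+1)$. Hence any stationary causal schedule with finite moments has $2\mathbb E[XU]=V_U+L$, and Cauchy–Schwarz gives
$$4V_UV_X\ge (V_U+L)^2 .\tag{3}$$
Equality holds exactly when $U=kX$ for a constant $k$. Agent $b$ alone can enforce this relation. The Pareto front therefore consists of the points
$$V_U=\frac{Lk}{2-k},\qquad V_X=\frac{L}{k(2-k)},\qquad 0<k\le1 .$$
This is the classical production smoothing curve (see, e.g., [8]), and we claim no novelty for it.

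An equilibrium *attains the point $k$* if $U=kX$ in its stationary regime. Smaller $k$ means higher efficiency. Throughout, $\lambda=1-k$.

## Chapter 3. Tradeoff Analysis for the $L=2$ Case

With one flexible agent, efficiency and determinacy conflict under every linear rule.

**Proposition 1 (Lower bound for $L=2$).** *Let $L=2$, and let $F$ be an equilibrium of any linear rule.*

1. *If $V_U<1/4$, then $F$ is fragile.*
2. *If $F$ attains a point $k\in(0,1)$, then it is determinate exactly when $k>1/4$, and it is fragile when $k<1/4$.*

*Proof.* See Appendix A.2.

**Remark 1 (Source of the fluctuations).** At the point $k$, equation (2) reads $2k\,f(t)=(2k-1)\,\mathbb E_tf(t+1)$. For $k<1/4$, an expected change in the next agent's demand justifies a larger, opposite change today. A damped oscillation of any size is then self-fulfilling.

## Chapter 4. General $L$ Analysis: Pricing

We first show that marginal cost pricing misses the front.

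**Proposition 2 (Marginal cost pricing is not Pareto optimal).** *Let $L\ge2$. Suppose that an equilibrium of a linear rule attains a point of the front, and that $p$ is a constant multiple of $U$ in its stationary regime. Then $\gamma_b=0$. In particular, no equilibrium of marginal cost pricing, in the sense of Definition 1, lies on the front.*

*Proof.* See Appendix A.3.

Other linear rules reach all of it.

**Proposition 3 (Solution of the system operator's problem).** *Let $L\ge2$ and $k\in(0,1]$. Some linear rule has an equilibrium that attains the point $k$. The equilibrium can be chosen determinate if $L\ge4$, if $L=3$ and $k>1/7$, or if $L=2$ and $k>1/4$.*

*Consequently, for $\alpha_1,\alpha_2>0$, the minimum of $\alpha_1V_U+\alpha_2V_X$ over linear rules and their equilibria is*
$$\frac L2\Big(\alpha_2+\sqrt{\alpha_2^2+4\alpha_1\alpha_2}\Big),$$
*which is also the minimum over all stationary causal schedules.*

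*Proof.* See Appendix A.7.

**Remark 2 (Interpretation of the rules).** The basic construction gives all flexible agents except $b$ a large price impact, so that they barely trade before their deadlines. Agent $b$ is then paid to balance the market. For small $k$, our determinate construction combines a negative $\gamma_b$ with a type 4 agent who looks two price changes ahead. Under these rules, the price need not equal the marginal cost $U$.

## Chapter 5. General $L$ Analysis: Fundamental Limit of Posted Prices

Posted rules let agents know the price before they consume. Proposition 2 gives a second reason to study them. A rule $p=q_1'x+\gamma U$ that attains the front, and charges marginal cost in doing so, must be posted. Define
$$k_*=\frac1{1+N\,2^{L-2}} .$$
For $L=3,4,5$, this is $1/7$, $1/25$ and $1/81$.

**Proposition 4 (Lower bound for posted prices).** *Let $L\ge3$, and let $F$ be an equilibrium of a posted rule.*

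1. *If $V_U<Lk_*/2$, or if $F$ attains a point $k<k_*$, then $F$ is fragile.*
2. *If $F$ is determinate, then $V_U>Lk_*/2$, and the rule has no other determinate equilibrium. If $F$ also attains a point $k\in(0,1)$, then $k_*<k<1/(N+1)$.*

*Proof.* See Appendix A.5.

**Proposition 5 (Sharpness).** *Let $L\ge3$ and $0<k<1/(N+1)$. Some posted rule with positive coefficients has an equilibrium that attains the point $k$ and has $p=U$ in its stationary regime. If $k>k_*$, the equilibrium can be chosen determinate.*

*Moreover, the infimum of $V_U$ over determinate equilibria of posted rules is exactly*
$$\frac{Lk_*}{2}=\frac{L}{2+L(L-1)2^{L-2}} .$$

*Proof.* See Appendix A.6.

**Remark 3 (Origin of the threshold).** Under a posted rule, tomorrow's expected price is a weighted sum of the carried backlogs. Each agent's weighted backlog responds to the imminent price drop with coefficient one, whatever the weights are. The operator can strengthen only the responses to later drops. Each of the $L-2$ further periods of foresight can at most double $\lambda/k$ before expectations become self-fulfilling.

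For example, let $L=3$. The rule for the point $k$ weighs $x_{(3,2)}$ by $(1-4k)/(2k^2\lambda)$ times the weight of $x_{(3,1)}$. Expected prices then obey a recurrence with roots $\lambda$ and $-3k/(1-4k)$. The second root enters the unit disc at $k=1/7$.

## Chapter 6. Conclusion

In the linear time-invariant market, strategic behavior imposes no loss on an operator who chooses the linear rule and whose intended equilibrium is played. With posted prices and $L\ge3$, the efficient end of the front is still attainable. Beyond $k_*$, however, every such rule also supports unbounded risk.

Several questions remain. For $L=3$ and $k\le1/7$, we do not know whether some rule with $q_2\neq0$ attains the front with a determinate equilibrium. We have not shown uniqueness among all equilibria of our rules. Finally, the results use public backlogs and arrivals in every period, so they do not cover the tail risk of the Bernoulli arrival model in [1].

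## Appendix A. Proofs

Proposition 3 is proved last, because it uses Proposition 5.

### A.1 Preliminaries

A *path* is a deterministic trajectory, possibly with a shift, that starts from some $x(0)$ and has $d(t)=0$ for $t\ge1$. The conditions of Definition 1 are the same with and without noise. Since (2) does not involve the state, a deterministic shift solves (2) as soon as $\Delta(t)=0$ for all $t$ along one path.

On a path, let $S$ denote the forward shift in time, and put $\sigma(t)=p(t)-p(t+1)$. For agent $b$, formula (1) gives
$$s_b=\gamma_b+w_b,\qquad \Delta_b=\sigma+\gamma_bx_b-s_by_b .\tag{4}$$

The *impulse paths* are the unshifted paths from $e_{(l,l)}$, $l=1,\dots,L$. They supply the moving average coefficients of the stationary regime. Thus $F$ attains the point $k$ exactly when $X(t)=\lambda^t$ on every impulse path.

If an impulse path has $X(t+1)=\theta\lambda^t$ for $t\ge0$, with $|\lambda|<1$, its contribution to $V_U$ is
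$$(1-\theta)^2+\frac{\theta^2k}{2-k}\ \ge\ \frac k2,\tag{5}$$
with equality at $\theta=1-k/2$.

**Lemma 1.** *Suppose a geometrically decaying shift $f$ solves (2), and $X\not\equiv0$ on its path from $x(0)=0$. Then $F$ is fragile.*

*Proof.* Put $\tilde f(t)=\kappa\sum_{j\ge0}f(j)\,d_1(t-j)$. Then $\mathbb E_t\tilde f(t+m)=\kappa\sum_{j\ge0}f(j+m)\,d_1(t-j)$, so $\tilde f$ solves (2) for every $\kappa$.

The resulting $V_X$ and $V_U$ are quadratic in $\kappa$. Their leading coefficients are $\sum_tX(t)^2$ and $\sum_tU(t)^2$ on the given path. Both are positive, since $X(0)=0$ and $U(t)=X(t)-X(t+1)$. ∎

### A.2 Proof of Proposition 1

Only the $(2,1)$ row of $A$ can be nonzero. Let $\lambda=1-k\in(-1,1)$ be its diagonal entry. Both impulse paths have the form required in (5), so $V_U\ge k$. If $F$ attains a point in $(0,1)$, that point is this $k$.

In the state $e_{(2,1)}$ we have $y_b=\lambda$ and $\sigma=kw_b$. So (4) gives $w_b=\lambda s_b/k$ and $\gamma_b=(2k-1)s_b/k$.

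Now apply a shift, starting from $x(t)=0$. Then $y_b(t)=-f(t)$, $p(t)=\gamma_bf(t)$ and $p(t+1)=-w_bf(t)+\gamma_bf(t+1)$. Hence
$$\Delta_b(t)=2s_bf(t)-\gamma_bf(t+1)=\frac{s_b}{k}\big[2k\,f(t)-(2k-1)f(t+1)\big].$$
A nonzero bounded solution exists exactly when $2k\le|2k-1|$, that is, when $k\le1/4$. For $k<1/4$ it decays geometrically and has $X(1)=-f(0)\ne0$, so Lemma 1 applies. ∎

### A.3 Proof of Proposition 2

The impulse paths of types 1 and 2 have the same aggregate demand, and hence the same price. So $U\equiv0$ and $p\equiv0$ on the unshifted path from $e_{(2,2)}-e_{(1,1)}$.

On this path, each agent of type $l\ge3$ present at time 0 has no backlog and pays nothing. Never trading also costs him nothing. His best response is unique, so he does not trade. Thus $0=U(0)=u_b(0)-1$, which gives $y_b(0)=0$. Now (4) gives $\gamma_b=0$. ∎

### A.4 Agents with No Immediate Price Impact

Fix a strategy matrix $F$ and a type $l\ge2$ with $\gamma_{(l,\tau)}=0$ for all $\tau$. Let $i=(l,\tau)$ be flexible. Summation by parts shows that the agent's remaining payment on a path is
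$$p(t)x_i(t)-\sum_{m=0}^{\tau-2}y_{i_m}(t+m)\,\sigma(t+m).$$
He cannot affect the first term. We call the sum his *profit*.

Let $\hat y_m$ and $\hat\sigma_m$ be the values of $y_{i_m}$ and $\sigma$ at time $m-1$ on the unshifted path from $e_{i_1}$. Carrying one more unit lowers $\sigma(t)$ by $w_i$. It changes the later factors by $\hat y_m$ and $\hat\sigma_m$. Therefore
$$\Delta_i(t)=\sigma(t)-w_iy_i(t)+\sum_{m=1}^{\tau-2}\big[\hat y_m\sigma(t+m)+\hat\sigma_m\,y_{i_m}(t+m)\big],\qquad s_i=w_i-\sum_{m=1}^{\tau-2}\hat y_m\hat\sigma_m .\tag{6}$$

If $F$ is an equilibrium, the last sum is the optimal profit of agent $i_1$ in the state $e_{i_1}$. He can secure zero by carrying nothing, so $w_i\ge s_i>0$.

Whenever the weights $w_i$ of this type are positive, define polynomials recursively in $\tau$ by
$$g_i(z)=1+\sum_{m=1}^{\tau-2}z^m\Big[\hat y_m+\frac{\hat\sigma_m}{w_{i_m}}\,g_{i_m}(z)\Big].\tag{7}$$
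Then $g_i(0)=1$ and $\deg g_i\le\tau-2$. By (6) and induction on $\tau$, the conditions $\Delta_i(t)=0$ along a path, for all $t$ and all flexible $i$ of this type, are equivalent to the conditions
$$w_i\,y_i(t)=g_i(S)\,\sigma(t).\tag{8}$$

Index the flexible positions of the type by $j=\tau-2$. For $j\ge1$, define the *ratios* $\rho_j=w_{(l,j+2)}/w_{(l,j+1)}$. We say that a state has *no new loads* if all its coordinates $x_{(l',l')}$ vanish.

**Lemma 2.** *Let $k\in(0,1)$ and let the weights of the type be positive. Suppose $p(t)=\lambda^tp(0)$ on every unshifted path from a state with no new loads. If (8) holds on all unshifted paths, then the polynomials $g_j$ and the numbers $r_j=1-s_i/w_i$ satisfy $g_0=1$, $r_0=0$ and*
$$g_j(z)=1+\rho_jz\big[2k+2\lambda r_{j-1}+g_{j-1}(z)-1\big],\qquad r_j=\rho_j\big[k^2+(1-k^2)r_{j-1}\big],\tag{9}$$
$$k\,g_j(\lambda)=k+2\lambda r_j .\tag{10}$$
*Conversely, if (8) holds on all unshifted paths with the polynomials defined by (9), then these are the polynomials (7).*

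*Proof.* We use induction on $j$. In either direction, the induction hypothesis gives $w_{i_m}y_{i_m}=k\,g_{j-m}(\lambda)\,p$ for $m\geq1$ on the path from $e_{i_1}$. The price on that path at time $m-1$ is $w_i\lambda^{m-1}$. Substituting into (7) and (6) gives
$$g_j(z)-1=\sum_{m=1}^j\frac{w_i}{w_{i_m}}\,k\lambda^{m-1}z^m\big[g_{j-m}(\lambda)+g_{j-m}(z)\big],\qquad r_j=\sum_{m=1}^j\frac{w_i}{w_{i_m}}\,k^2\lambda^{2m-2}g_{j-m}(\lambda).$$
Setting $z=\lambda$ gives (10). Splitting off the terms with $m=1$ gives
$$g_j(z)-1=\rho_jz\big[kg_{j-1}(\lambda)+kg_{j-1}(z)+\lambda(g_{j-1}(z)-1)\big],\qquad r_j=\rho_j\big[k^2g_{j-1}(\lambda)+\lambda^2r_{j-1}\big].$$
By (10) for $j-1$, these are (9). ∎

The next lemma turns a choice of ratios into a pricing rule. Sums over $i$ run over flexible positions.

**Lemma 3.** *Let $L\ge3$ and $k\in(0,1)$. Choose positive ratios for each type $l\ge3$, define the $g_i$ by (9), and put $H=\sum_{i\ne b}g_i$. Suppose that $\nu=\lambda/k-H(\lambda)>0$. Then some linear rule has an equilibrium that attains the point $k$.*

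*The equilibrium is determinate if $\lambda$ is the only root in the closed unit disc, counted with multiplicity, of*
$$P(z)=(1-z)\big[\vartheta\,(\nu+H(z))+(\nu-1)z\big]-z,\qquad\vartheta=1+k(1-\nu).\tag{11}$$
*If $\nu=1$, the rule is posted, has positive coefficients, and can be scaled so that $p=U$ in the stationary regime.*

*Proof.* **Construction.** Choose positive weights $w_i$, $i\ne b$, with the given ratios. Let $w_b$ be their harmonic mean. Put
$$s_b=\frac{w_b}{\nu},\qquad\gamma_b=s_b-w_b,\qquad\eta=\frac{\nu\gamma_b}{\nu+N-1},\qquad\beta=\frac k{s_b}+\sum_{i\ne b}\frac{k\,g_i(\lambda)}{w_i}>0 .$$
For a parameter $\theta>0$, let
$$J(x)=\sum_iw_i\,x_{i_1}+\frac\theta\beta\sum_lx_{(l,l)},\qquad c'x=J(x)-\eta x_b .$$
Define $F$ by
$$w_iy_i=k\,g_i(\lambda)J-\eta x_b\quad(i\ne b),\qquad s_by_b=kJ+(\gamma_b-\eta)x_b .$$
The rule is $q_2=\gamma_be_b$ and $q_1=c-F'q_2$.

**Equilibrium.** The choices of $\eta$ and $w_b$ cancel the terms in $x_b$ in the following two sums:
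$$\sum_iw_iy_i=\lambda J,\qquad\sum_iy_i=\beta J .$$
On an unshifted path, therefore, $J(t)=\lambda^tJ(0)$, and $x_b(t)=0$ for $t\ge1$. It follows that $A$ is stable and that $\sigma(t)=kJ(t)-\eta x_b(t)$.

Since $g_i(0)=1$, equation (8) holds for every $i\neq b$. By Lemma 2, $\Delta_i=0$ and $s_i=w_i(1-r_i)$. Also $\Delta_b=0$ by (4). By (10),
$$\lambda=k(\nu+N-1)+2\lambda\sum_{i\ne b}r_i,$$
and all $r_i\ge0$. So $r_i<1/2$ and $s_i>0$. Thus $F$ is an equilibrium.

Its impulse paths have $X(t+1)=\beta J(t)=\theta\lambda^t$. The choice $\theta=\lambda$ attains the point $k$. If also $\nu=1$, then $\gamma_b=\eta=0$, and $p=J$ is a fixed positive multiple of $U$ on the impulse paths. Scaling the rule by a positive constant preserves its equilibria.

**Determinacy.** Let $f$ be a bounded solution of (2), and take its path from $x(0)=0$. This path is bounded and has no new loads. On such states $F_bx=-k\,c'x/s_b$. Since $\gamma_b/s_b=1-\nu$, we get $q_1'x=\vartheta\,c'x$.

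By (4) and (8),
$$\gamma_bu_b(t)=(\nu-1)\sigma(t),\qquad c'x(t+1)=(\nu+H(S))\,\sigma(t).$$
Hence $P(S)p=0$ and $p(0)=(\nu-1)\sigma(0)$. The root condition gives $p(t)=\lambda^tp(0)$, and then $\vartheta\,p(0)=0$. Since $k\nu<\lambda$, we have $\vartheta>0$. So $p$, $y$ and $f$ all vanish. This argument holds for every $\theta$. ∎

### A.5 Proof of Proposition 4

Appendix A.4 applies to every type $l\ge2$. Put $G=\sum_ig_i$ and $P(z)=(1-z)G(z)-z$. Then
$$P(0)=N,\qquad P(1)=-1,\qquad\deg P\le L-1 .$$
In particular, $P$ has a root $\lambda=1-k\in(0,1)$.

On a path, $p(t+1)=\sum_iw_iy_i(t)$. So (8) implies $P(S)p=0$.

Conversely, let $p$ solve $P(S)p=0$ with $p(0)=0$. Define $y$ by (8), let $x$ be the resulting state from $x(0)=0$, and put $f=x-y-Fx$. The posted price on this path is $p$, so $f$ solves (2). If $p$ is nonzero, bounded or geometrically decaying, then so is $f$.

If $P$ has two roots in the closed unit disc, counted with multiplicity, its bounded solutions form a space of dimension at least two. Some nonzero member then has $p(0)=0$. Hence, if $F$ is determinate, $\lambda$ is simple and is the only root in the closed disc.

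**Case 1: $P$ has at least two roots in the open disc.** Then $F$ is not determinate. We show that it is fragile whenever $V_U<L$.

Let $\mathcal V$ be the space of decaying real solutions of $P(S)p=0$, so that $\dim\mathcal V\ge2$. Let $\mathcal V_0$ be the subspace where $p(0)=0$. Let $\mathcal N$ be the subspace on which the total carried backlog $\sum_iw_i^{-1}g_i(S)(1-S)p$ vanishes identically.

The subspace $\mathcal N$ is invariant under $S$. It is proper, since otherwise the total carried backlog would vanish on all impulse paths, giving $V_U=L$.

Suppose $\mathcal V_0\subseteq\mathcal N$. Since $\mathcal V_0$ has codimension at most one, $\mathcal V_0=\mathcal N$. Invariance under $S$ then forces $\mathcal V_0=\{0\}$, which contradicts $\dim\mathcal V\ge2$. So some $p\in\mathcal V_0$ lies outside $\mathcal N$, and Lemma 1 applies to its shift.

**Case 2: $\lambda$ is simple and is the only root in the open disc.** Write
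$$P(z)=N(1-z/\lambda)\prod_j(1-z/\mu_j),$$
with at most $L-2$ roots $\mu_j$, all satisfying $|\mu_j|\ge1$. Evaluating at $z=1$ gives
$$\frac{\lambda}{Nk}=\prod_j\Big(1-\frac1{\mu_j}\Big)\le2^{L-2}.$$
Thus $k\ge k_*$. The inequality is strict if $F$ is determinate, because then all $|\mu_j|>1$.

Every unshifted path decays, so it has $p(t)=\lambda^tp(0)$. By (8), each impulse path has the form required in (5), and hence $V_U\ge Lk/2$. If $F$ attains a point in $(0,1)$, that point is this $k$.

Lemma 2 applies, and $P(\lambda)=0$ becomes
$$\frac{Nk}{1-k}+2\sum_ir_i=1 .\tag{12}$$
By (9), all $r_i\ge0$, and $r_i>0$ when $\tau\ge3$. So $k<1/(N+1)$.

Each hypothesis of part 1 implies $V_U<L$ and excludes Case 2. This proves part 1. A determinate equilibrium falls in Case 2, which gives the inequalities in part 2.

For uniqueness, note that the weights $w_i$ are fixed by the rule. In Case 2, $w_iy_i=(k+2\lambda r_i)p$ in every state, so $k$ determines $F$. The expression $k^2+(1-k^2)r$ is nondecreasing in both $k\in(0,1)$ and $r\le1$. If two determinate equilibria had parameters $k<k'$, induction in (9) would give $r_i\le r_i'$ for all $i$. Then (12) could not hold for both. ∎

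### A.6 Proof of Proposition 5

Set all ratios equal to $\rho$. As $\rho$ runs over $(0,\infty)$, $H(\lambda)$ increases continuously from $N-1$ to $\infty$. Since $\lambda/k>N$, some $\rho$ gives $\nu=1$. Lemma 3 then proves the first claim.

**The target polynomial.** Now let $k>k_*$ and $n=L-2$. Then $\Lambda=\lambda/(Nk)$ lies in $(1,2^n)$. Choose $\zeta\in(0,1)$ with $(1+\zeta)^n=\Lambda$, and put
$$C(z)=(1+\zeta z)^n=\sum_mC_mz^m,\qquad G^*(z)=N\,C(z)+z\,\frac{1-C(z)/\Lambda}{1-z}.$$
Then
$$(1-z)G^*(z)-z=N(1-z/\lambda)(1+\zeta z)^n .$$
It suffices to find positive ratios with $1+H=G^*$. Indeed, this gives $\nu=1$, and the roots of (11) are then $\lambda$ and $-1/\zeta$.

The constant terms of $1+H$ and $G^*$ both equal $N$. For $1\le m\le n$ we have $G_m^*=NC_m+\Pr(Z\ge m)$, where $Z$ is binomial with parameters $n$ and $\zeta/(1+\zeta)$. The union bound gives
$$NC_m\le G^*_m\le(N+1)C_m .\tag{13}$$

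**Choice of the ratios.** By (9), type $m+2$ contributes a polynomial of degree $m$ to $H$. For $1\le a\le m$, its coefficient of $z^a$ is
$$T_{m,a}=2\sum_{j=a}^m\rho_j\rho_{j-1}\cdots\rho_{j-a+1}\,(k+\lambda r_{j-a}).\tag{14}$$
In particular, $T_{m,m}=2k\rho_1\cdots\rho_m$. We treat the types in the order $m=n,\dots,1$, and arrange that
$$T_{m,m}=G_m^*-\sum_{m'>m}T_{m',m}.\tag{15}$$

Suppose the right side of (15) is positive. For $m=1$, it determines $\rho_1$. For $m\ge2$, put $v=C_m^{1/m}$ and take
$$\rho_1=\rho_m=Kv,\qquad\rho_j=v\quad(1<j<m),$$
with $K>0$ determined by (15). We claim that
$$T_{m,a}<5C_a\qquad(1\le a<m).\tag{16}$$
Since $N=(n+1)(n+2)/2\ge5(n-1)$ for every integer $n$, bounds (13) and (16) keep the right side of (15) positive at every later step.

**Proof of (16).** By (13), $K\le\bar K:=\sqrt{(N+1)/(2k)}$. Also $\bar K\ge1$ and $k\bar K<1/\sqrt2$.

The number $\binom nm^{1/m}$ is the geometric mean of the first $m$ terms of the decreasing sequence $(n-j+1)/j$. Hence $v^a\le C_a$ for $a\le m$. For $j<m$, iterating $r_j\le\rho_j(k^2+r_{j-1})$ gives
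$$r_j\le k^2\bar K\sum_{a=1}^jv^a\le k^2\bar K\Lambda\le k\bar K/N .$$

In (14), the terms $j=a$ and $j=m$ have product $Kv^a$, and the first of them involves $r_0=0$. There are at most $n-2$ other terms, each with product $v^a$. Therefore
$$\frac{T_{m,a}}{C_a}\le4k\bar K+\frac{2k\bar K^2}N+2(n-2)\Big(k+\frac{k\bar K}N\Big)<3+\frac76+\frac47<5 .$$
Here we used $k<1/N$, $N\ge6$ and $N\ge7(n-2)$. The last two hold for all integers $n\ge2$. This proves (16).

**The infimum.** Keep these ratios and take $\theta=1-k/2$ in the proof of Lemma 3. The rule is still posted and the equilibrium is still determinate. By (5), $V_U=Lk/2$. Letting $k\downarrow k_*$ and using Proposition 4 gives the infimum. ∎

### A.7 Proof of Proposition 3

**Step 1: attaining every point.** Let $\mathcal J$ be the set of flexible positions other than $b$. Treat the rows $W=(F_j)_{j\in\mathcal J}$ as unknowns, and put
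$$F_b=k\mathbf 1'-\sum_le_{(l,1)}'-\sum_{j\in\mathcal J}F_j .$$
Then $U=kX$ in every state. At $W=0$, the matrix $A$ is triangular in a suitable order, with eigenvalues $0$ and $\lambda$, and $Ae_{(2,1)}=\lambda e_{(2,1)}$. So $A$ is stable for small $W$.

For such $W$, define
$$\hat c'=-F_b(I-A)^{-1},\qquad w_b=\hat c_{(2,1)},\qquad c=\hat c+w_be_b,\qquad\gamma_b=1-w_b .$$
Then $s_b=1$. Since $e_b'A=0$, we have $\sigma=c'(I-A)x=-u_b+w_bx_b$. By (4), $\Delta_b=0$ in every state.

Set $\gamma_j=1/\varepsilon$ for $j\in\mathcal J$, and $\gamma_{(l,1)}=0$. By (1), the conditions $\Delta_j=0$ read
$$F_j=\varepsilon\Big(\sum_{m=1}^{\tau_j-1}\big[a_{j,m}\,c'+\pi_{j,m}F_{j_m}\big]A^m-c'\Big),$$
where $\tau_j$ is the number of periods left in position $j$. The expression in parentheses is a smooth function of $W$ near $0$ and does not depend on $\varepsilon$.

For small $\varepsilon>0$, the contraction principle gives a solution $W=O(\varepsilon)$. Moreover, $s_j=1/\varepsilon+O(1)>0$. With $q_2=(\gamma_i)$ and $q_1=c-F'q_2$, the matrix $F$ is an equilibrium that attains the point $k$.

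The optimal value now follows from (3), by minimizing $\alpha_1V+\alpha_2(V+L)^2/(4V)$ over $V>0$. The minimizer $V=L\sqrt{\alpha_2/(4\alpha_1+\alpha_2)}$ is below $L$, so it corresponds to a point of the front.

**Step 2: determinacy for $k\ge1/(N+1)$.** Use the rule of Step 1. Evaluate $\Delta(0)$ on the path from $x(0)=0$ with the shifts $f_b(t)=\psi z^t$ and $f_j(t)=\varepsilon v_jz^t$. This gives $B(z)$, with its $\mathcal J$-columns multiplied by $\varepsilon$, applied to $(\psi,v)$.

On this path,
$$p(m)=c'x(m)+\xi z^m,\qquad \xi=\gamma_b\psi+\sum_jv_j,\qquad\gamma_ju_j(0)=v_j .$$
So the rescaled matrix polynomial converges coefficientwise as $\varepsilon\to0$. It suffices to show that its limit is injective for $|z|\le1$.

In the limit, $w_b=\lambda/k$, the agents of types $l\ge3$ demand nothing on this path, and
$$x(m)=-\psi\sum_{a=0}^{m-1}z^a\lambda^{m-1-a}\,e_{(2,1)} .$$
Also, $a_{j,m}=1$ if $m=\tau_j-1$, and $a_{j,m}=0$ otherwise.

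The equation $\Delta_b(0)=0$ gives $\psi=-k(1-z)\xi$. Hence
$$p(m)=\xi\Big(\lambda^m+k\sum_{a=1}^m\lambda^{m-a}z^a\Big).$$
The equations $\Delta_j(0)=0$ give $v_j=p(\tau_j-1)-p(0)$. Substituting into the definition of $\xi$ yields $\xi\,\Xi(z)=0$, where
$$\Xi(z)=1+(k-\lambda)(1-z)+k\sum_{j\in\mathcal J}\sum_{a=1}^{\tau_j-1}\lambda^{\tau_j-1-a}(1-z^a).$$

For $|z|\le1$, the terms with $a\ge2$ have nonnegative real part. Thus
$$\operatorname{Re}\Xi(z)\ge1+\chi\,(1-\operatorname{Re}z),\qquad\chi=k-1+\sum_{m=1}^{L-1}(1-\lambda^m).$$
The number $\chi$ increases with $k$. At $k=1/(N+1)$ we have $1-\lambda^m\ge mk/(1+mk)\ge mk/2$, so $\chi\ge k-1+Nk/2>-1/2$.

Therefore $\Xi(z)\ne0$ for all $k\ge1/(N+1)$. It follows that $\xi=0$, and then $\psi=0$ and $v=0$. So the equilibrium is determinate for small $\varepsilon$.

Proposition 1 extends this range to $k>1/4$ when $L=2$. Proposition 5 extends it to $k>k_*$ when $L\ge3$.

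**Step 3: determinacy for $L\ge4$ and $k\le k_*$.** Here $N\ge6$ and $k\le1/(4N+1)\le1/25$. We apply Lemma 3 with
$$\nu=\frac1{2k}-(N-1)>0,\qquad\vartheta=\frac12+Nk .$$

Give both ratios of type 4 the value $\rho$, and for the moment set all other ratios to zero. By (9),
$$H(z)=N-1+H_1z+H_2z^2,\qquad H_1=4k\rho+2\lambda k^2\rho^2,\qquad H_2=2k\rho^2 .$$
The requirement $\nu=\lambda/k-H(\lambda)$ reads
$$H_1+\lambda H_2=\frac1k-\frac1{2k\lambda}.\tag{17}$$
The right side lies in $(0,1/(2k))$, so (17) determines $\rho>0$. It also gives $\lambda H_2<1/(2k)$. Hence $2\lambda k^2\rho^2<1/2$ and $H_1<2/\sqrt\lambda+1/2<3$.

Factor (11) as $P(z)=(\lambda-z)Q(z)$, with $Q(z)=Q_0+Q_1z+Q_2z^2$. Comparing constant terms, leading terms and values at $1$ gives
$$Q_0=\frac{\vartheta}{2k\lambda},\qquad Q_2=\vartheta H_2,\qquad Q(1)=\frac1k .$$
So $Q_0>Q_2>0$. By (17), $Q_0+Q_2\ge\vartheta(1/k-H_1)$. Therefore
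$$Q(-1)=2(Q_0+Q_2)-\frac1k\ge2N-(1+2Nk)H_1>12-\tfrac92>0 .$$

The roots of $Q$ have product $Q_0/Q_2>1$. If they are not real, both lie outside the closed unit disc. If they are real, they have the same sign, and $Q(\pm1)>0$ again places both outside. So $\lambda$ is the only root of $P$ in the closed disc, and it is simple.

Finally, give the other ratios a small positive value, and adjust $\rho$ to keep $\nu$ fixed. The adjustment is small, because $H(\lambda)$ is continuous in the ratios and strictly increasing in $\rho$. By Rouché's theorem the root condition persists, and Lemma 3 completes the proof. ∎
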